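\documentclass[12pt,a4paper]{article}
\usepackage{amsmath, amssymb}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vpi}{{\boldsymbol\pi}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\ind}{{\mathbf 1}}

\begin{document}

\sloppy

\title{A Short Proof of the Ergodicity Bounds for the Time-Varying Markovian Queue With Batch Arrivals and Queue Skipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider the single-server Markovian queue in which an arriving batch replaces all the customers present if it outnumbers them, and is lost otherwise. The arrival intensity $\lambda(t)$ and the service intensity $\mu(t)$ are non-random and locally integrable. Zeifman, Razumchik, Satin and Kovalev proved that the queue is weakly ergodic, with an explicit rate of convergence in a weighted norm, when $\lambda(t)$ is bounded, $\int_0^\infty\mu(t)\,dt=\infty$ and the batch size has a geometric or lighter tail. Their proof uses transformations of infinite matrices and the logarithmic norm. We deduce the theorem, with the same rate and constant, in a few lines from one sample path identity. The argument needs neither the bound on $\lambda(t)$ nor the tail condition. For intensities with a common period and positive averages, the same identity shows that a periodic limiting distribution exists if and only if the mean batch size is finite. Two numerical examples are included.

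{\bf keywords:}
time-varying queue, queue skipping, weak ergodicity, rate of convergence, coupling.

\section{Introduction}

There are two usual ways to find out how quickly a queue forgets its initial state. One can estimate the solutions of the Kolmogorov equations, or one can feed two copies of the queue with the same input and compare their paths. The first way applies to many models. The second is shorter when the path depends on the initial state in a simple manner.

This is the case under the queue skipping policy: a batch which is larger than the current number of customers takes their place, and any other batch is lost. Marin and Rossi \cite{marin} found the stationary distribution of this queue for constant intensities. Zeifman, Razumchik, Satin and Kovalev \cite{zrsk} allowed the intensities to vary. For light-tailed batches, bounded $\lambda(t)$ and $\int_0^\infty\mu(t)\,dt=\infty$ they proved weak ergodicity and bounded the rate of convergence. Their proof eliminates one unknown from the forward Kolmogorov system, applies two similarity transformations to the resulting infinite matrix, and estimates the Cauchy operator in $l_1$ by the logarithmic norm. We know of no other proof of their theorem.

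Our starting point is that an arrival acts on the queue length as a maximum. The queue is therefore a continuous time relative of the random exchange process \cite{helland,zerner}. The closest earlier argument is that of Moyal \cite[Section~2]{moyal}, who studied the recursion $Y_{n+1}=[\max(Y_n,\alpha_n)-\beta_n]^+$ with stationary ergodic input. Identities (\ref{path}) and (\ref{unroll}) below are the counterparts of his formulas (8) and (7), and he too uses them for coupling. What we add is their application to this queue, and formula (\ref{tails}), which turns the first of them into the weighted bound of \cite{zrsk}\footnote{Formula (\ref{tails}) can be read as an instance of Siegmund's duality \cite{siegmund}, and the weighted norm is a Wasserstein distance. For birth-and-death processes, contraction in such distances has been obtained by coupling, as in the work of M.-F.~Chen, and by intertwining; see \cite{chafai} and the references there. None of these results is used below.}.

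The paper makes two contributions:
\begin{itemize}

\item We give a short proof of the whole Theorem of \cite{zrsk}, valid for any locally integrable intensities and any batch size distribution. Beyond the definition of the queue it uses only the coupling inequality and the generating function of the Poisson distribution;

\item For $1$-periodic intensities with positive averages we show that a periodic limiting distribution exists exactly when the mean batch size is finite. In the periodic case this answers the question about heavy-tailed batches left open in \cite{zrsk}.

\end{itemize}

\noindent
The weighted bound itself is due to \cite{zrsk}, where it is also noted that its derivation does not depend on the batch size distribution. Our argument relies on the service intensity being the same in all non-empty states, so it does not replace the logarithmic norm method in general.

Section~2 describes the model. Section~3 proves the Theorem and then draws Corollaries 1--3, which are not needed for its proof. Section~4 contains the examples and Section~5 some closing comments.

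\section{System description}

Let $\lambda(t)$ and $\mu(t)$ be non-negative, non-random and locally integrable on $[0,\infty)$. Let $\{b_n,\ n\ge1\}$ be any probability distribution and put $B_k=\sum_{n\ge k}b_n$, so that the mean batch size is $\sum_{k\ge1}B_k\le\infty$. The queue is driven by two independent flows.

The first flow consists of batches. Their arrival instants $\tau_i$ form a Poisson process of intensity $\lambda(t)$. Their sizes $\beta_i$ have distribution $\{b_n\}$ and are independent of each other and of the instants. By the queue skipping policy, at time $\tau_i$ the number of customers changes from $x$ to $\max(x,\beta_i)$.

The second flow is a Poisson process of intensity $\mu(t)$, whose points are the potential service completions. At each of them the number of customers changes from $x$ to $(x-1)^+=\max(x-1,0)$. Write $S(s,t)$ for the number of these points in $(s,t]$, and $S(t)=S(0,t)$. Since $S(s,t)$ is a Poisson random variable,
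\begin{equation}
\EE\,\delta^{S(s,t)}=e^{-\int_s^t(1-\delta)\mu(\tau)\,d\tau},\qquad 0<\delta<1. \label{pgf}
\end{equation}

Almost surely the two flows have no common points and only finitely many points in a bounded interval. Given an initial state $X(0)$ independent of the flows, the two rules thus define the number of customers $X(t)$ for all $t\ge0$. It is a Markov chain on $\{0,1,2,\dots\}$ which jumps from $i$ to $j>i$ with intensity $\lambda(t)b_j$, and from $i\ge1$ to $i-1$ with intensity $\mu(t)$. This is the chain studied in \cite{zrsk}\footnote{There the distribution of $X(t)$ is handled as the solution of the forward Kolmogorov system. That solution is unique in $l_1$, because the norm of the matrix of the system is at most the locally integrable function $2(\lambda(t)+\mu(t))$. If the batch size has a largest value $b^*$, then \cite{zrsk} uses only the states $0,\dots,b^*$. The chain never leaves this set, so that case is included.}.

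\section{Main result}

Let $\vp(t)=(\PP(X(t)=k))_{k\ge0}$ and let $\|\cdot\|$ be the $l_1$-norm. Consider two copies $X^*(t)$ and $X^{**}(t)$ of the queue, driven by the same flows, with distributions $\vp^*(t)$ and $\vp^{**}(t)$. The pair of initial states is independent of the flows and otherwise arbitrary. The chain is \emph{weakly ergodic} if $\|\vp^*(t)-\vp^{**}(t)\|\to0$ as $t\to\infty$ for all initial distributions.

Fix $\delta\in(0,1)$. As in \cite{zrsk}, the distance between the copies is measured by the vector $\vw(t)=(\delta^{1-k}u_k(t))_{k\ge1}$, where
$$
u_k(t)=\PP(X^*(t)\ge k)-\PP(X^{**}(t)\ge k).
$$
Thus $\|\vw(t)\|=\sum_{k\ge1}\delta^{1-k}|u_k(t)|$, the value $+\infty$ being allowed. Again as in \cite{zrsk}, \emph{exponential} weak ergodicity refers to this norm: there are $N,a>0$ such that $\|\vw(t)\|\le Ne^{-a(t-s)}\|\vw(s)\|$ for all $0\le s\le t$ and all initial distributions.

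The proof has three steps.

\medskip

\emph{Step 1: the path.} Let $Y(t)$ be the queue which starts empty and is driven by the same flows. Then
\begin{equation}
X(t)=\max\bigl(X(0)-S(t),\,Y(t)\bigr). \label{path}
\end{equation}
Indeed, this is true at $t=0$, and it is preserved by each arrival and each potential service completion, because for all integers $x,y,\beta$
\begin{align*}
\max(\max(x,y),\beta)&=\max(x,\max(y,\beta)),\\
(\max(x,y)-1)^+&=\max(x-1,(y-1)^+).
\end{align*}

\emph{Step 2: weak ergodicity.} By (\ref{path}), both copies equal $Y(t)$ once $S(t)$ has reached both initial states. Hence, by the coupling inequality\footnote{That is, the first inequality in (\ref{couple}); see \cite{lindvall}. It follows by taking expectations in $\sum_k|\ind\{\xi=k\}-\ind\{\eta=k\}|=2\cdot\ind\{\xi\ne\eta\}$.},
\begin{equation}
\begin{split}
\|\vp^*(t)-\vp^{**}(t)\|&\le 2\,\PP\bigl(X^*(t)\ne X^{**}(t)\bigr)\\
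&\le 2\,\PP\bigl(S(t)<\max(X^*(0),X^{**}(0))\bigr).
\end{split} \label{couple}
\end{equation}
If $\int_0^\infty\mu(t)\,dt=\infty$, then $S(t)\to\infty$ almost surely and the right side tends to zero.

\medskip

\emph{Step 3: the rate.} By (\ref{path}), $X(t)<k$ if and only if $Y(t)<k$ and $X(0)<k+S(t)$. Condition on the flows, which determine $Y(t)$ and $S(t)$ and are independent of the initial states. Subtracting the probabilities of this event for the two copies gives
\begin{equation}
u_k(t)=\EE\bigl[\ind\{Y(t)<k\}\,u_{k+S(t)}(0)\bigr],\qquad k\ge1. \label{tails}
\end{equation}
Take absolute values, drop the indicator and substitute $j=k+S(t)$:
\begin{equation}
\|\vw(t)\|\le\EE\Bigl[\delta^{S(t)}\sum_{j>S(t)}\delta^{1-j}|u_j(0)|\Bigr]\le\|\vw(0)\|\,\EE\,\delta^{S(t)}. \label{shift}
\end{equation}
The last factor is given by (\ref{pgf}). Any instant $s$ can serve as the time origin here, since the states at time $s$ are independent of the flows after $s$. This completes the proof of the following statement.

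\medskip

{\bf Theorem.} {\itshape
Let $\lambda(t)$ and $\mu(t)$ be locally integrable and let the batch size distribution be arbitrary. For every $\delta\in(0,1)$, all initial distributions and all $0\le s\le t$,
\begin{equation}
\|\vw(t)\|\le e^{-\int_s^t(1-\delta)\mu(\tau)\,d\tau}\,\|\vw(s)\|. \label{main}
\end{equation}
If
\begin{equation}
\int_0^\infty\mu(t)\,dt=\infty, \label{div}
\end{equation}
then $X(t)$ is weakly ergodic. If for some $N,a>0$
\begin{equation}
e^{-\int_s^t(1-\delta)\mu(\tau)\,d\tau}\le Ne^{-a(t-s)}\quad\text{for all }0\le s\le t, \label{expo}
\end{equation}
then $X(t)$ is exponentially weakly ergodic in the weighted norm, with the same $N$ and $a$.}

\medskip

The Theorem of \cite{zrsk} is the special case in which $\lambda(t)$ is bounded, $b_k\le Cq^k$ with $0<q<1$, and $\delta\in(q,1)$; its bound is (\ref{main}) with $s=0$\footnote{In \cite{zrsk} the vector $\vw(t)$ solves a linear system, so one may also start from an arbitrary non-zero $\vw(0)\in l_1$. This is covered by linearity. Put $u_0=0$ and $u_k=\delta^{k-1}w_k(0)$. The sequence $(u_k-u_{k+1})_{k\ge0}$ is absolutely summable and has sum zero, so it is a multiple of a difference of two probability vectors. Its tail sums are the $u_k$.}.

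On the infinite state space the factor in (\ref{main}) cannot be lowered. For $X^*(0)=m$ and $X^{**}(0)=m-1$, formula (\ref{tails}) gives
$$
\|\vw(t)\|/\|\vw(0)\|=\EE\bigl[\delta^{S(t)}\ind\{Y(t)+S(t)<m\}\bigr],
$$
which tends to $\EE\,\delta^{S(t)}$ as $m\to\infty$.

We now pass to unweighted quantities. The $k$-th coordinate of $\vp^*(t)-\vp^{**}(t)$ is $u_k(t)-u_{k+1}(t)$, with $u_0(t)=0$. The difference of the two means, when they are finite, is $\sum_{k\ge1}u_k(t)$. Write $E(t,k)$ for the mean of $X(t)$ given $X(0)=k$. It is finite if the mean batch size is, because $X(t)\le k+\sum_{\tau_i\le t}\beta_i$. Since $\sum_{k}|u_k(t)|\le\|\vw(t)\|$, the Theorem yields

\medskip

{\bf Corollary 1.} {\itshape
For every $\delta\in(0,1)$,
$$
\|\vp^*(t)-\vp^{**}(t)\|\le 2e^{-\int_0^t(1-\delta)\mu(\tau)\,d\tau}\,\|\vw(0)\|.
$$
If the mean batch size is finite, then also
$$
|E(t,k)-E(t,0)|\le e^{-\int_0^t(1-\delta)\mu(\tau)\,d\tau}\sum_{j=1}^k\delta^{1-j},
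$$
so that under (\ref{div}) the chain has the limiting mean $\phi(t)=E(t,0)$.}

\medskip

In \cite{zrsk} the tail condition serves to bound the weighted moment $R(t)=\sum_{k\ge1}\delta^{1-k}\PP(X(t)\ge k)$. That estimate is not part of the Theorem, but it comes out in the same way. The induction of Step~1 gives
\begin{equation}
Y(t)=\max_{0<\tau_i\le t}\bigl(\beta_i-S(\tau_i,t)\bigr)^+, \label{unroll}
\end{equation}
the empty maximum being $0$. By (\ref{path}), (\ref{unroll}) and the union bound, for $k\ge1$
$$
\PP(X(t)\ge k)\le\PP\bigl(X(0)\ge k+S(t)\bigr)+\int_0^t\lambda(\tau)\,\EE B_{k+S(\tau,t)}\,d\tau .
$$
Multiply by $\delta^{1-k}$, sum over $k$ and shift the index as in (\ref{shift}):
$$
R(t)\le R(0)\,\EE\,\delta^{S(t)}+\Bigl(\sum_{k\ge1}\delta^{1-k}B_k\Bigr)\int_0^t\lambda(\tau)\,\EE\,\delta^{S(\tau,t)}\,d\tau .
$$
If $b_k\le Cq^k$, then $B_k\le Cq^k/(1-q)$. Summing the geometric series and using (\ref{pgf}), we recover the estimate (9)--(10) of \cite{zrsk}.

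\medskip

{\bf Corollary 2.} {\itshape
Let $\lambda(t)\le L$, let $b_k\le Cq^k$ for all $k\ge 1$, where $0<q<\delta<1$, and let (\ref{expo}) hold. Then
$$
R(t)\le Ne^{-at}R(0)+\frac{N}{a}\cdot\frac{CL\delta q}{(\delta-q)(1-q)} .
$$}

Finally, let the batch size distribution be arbitrary again, and let $\lambda(t)$ and $\mu(t)$ be $1$-periodic with $\bar\lambda=\int_0^1\lambda(t)\,dt>0$ and $\bar\mu=\int_0^1\mu(t)\,dt>0$. We use the backward construction of Loynes \cite{loynes}, as \cite{moyal} does for stationary input. Extend the intensities and the flows to the whole real line and put
$$
Z(t)=\sup_{\tau_i\le t}\bigl(\beta_i-S(\tau_i,t)\bigr)^+\le\infty .
$$
A shift of time by $1$ preserves the law of the flows, so the distribution of $Z(t)$ is $1$-periodic.

Fix $k\ge1$. Given the service flow, the number of batches with $\tau_i\le0$ and $\beta_i-S(\tau_i,0)\ge k$ is Poisson with mean $\Lambda_k=\int_{-\infty}^0\lambda(\tau)B_{k+S(\tau,0)}\,d\tau$. It is almost surely infinite if $\Lambda_k=\infty$. Since $B_j$ is non-increasing, splitting the integral into periods gives
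$$
\bar\lambda\sum_{j\ge1}B_{k+S(-j,0)}\le\Lambda_k\le\bar\lambda\sum_{j\ge0}B_{k+S(-j,0)} .
$$
Choose an integer $c$ with $1/c<\bar\mu<c$. By the strong law of large numbers, almost surely $\lceil j/c\rceil\le k+S(-j,0)\le cj$ for all large $j$. By monotonicity, the series $\sum_jB_{\lceil j/c\rceil}$ and $\sum_jB_{cj}$ converge or diverge together with $\sum_jB_j$. So $\Lambda_k$ is almost surely finite if the mean batch size is finite, and almost surely infinite otherwise.

Suppose that the mean is finite. Then only finitely many terms in the supremum defining $Z(0)$ are positive, so $Z(0)<\infty$. Moreover $Z(0)$ is independent of the flows after time $0$, and (\ref{unroll}) gives $Z(t)=\max(Z(0)-S(t),Y(t))$ for $t\ge0$. By (\ref{path}), $Z(t)$ is the queue started from $Z(0)$. By the Theorem, its periodic distribution $\vpi(t)$ attracts every $\vp(t)$. Furthermore, $Z(t)\ne Y(t)$ only if some batch with $\tau_i\le0$ has $\beta_i>S(\tau_i,t)$. For $j\ge0$, the expected number of such batches in $(-j-1,-j]$ is at most
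$$
\bar\lambda\,\EE B_{1+S(-j,\lfloor t\rfloor)}=\bar\lambda\,\EE B_{1+S(j+\lfloor t\rfloor)} .
$$
Summing over $j$ and applying the coupling inequality gives (\ref{per}) below.

Suppose that the mean is infinite. Then $Z(0)=\infty$ almost surely. By (\ref{unroll}) and periodicity, for integer $n$ the variable $Y(n)$ is distributed as $\max_{-n<\tau_i\le0}(\beta_i-S(\tau_i,0))^+$, which increases to $Z(0)$. Since $X(n)\ge Y(n)$, we get $\PP(X(n)=k)\to0$ for every $k$ and every initial distribution. Hence $\vp(n)$ cannot converge to a probability vector. We have proved

\medskip

{\bf Corollary 3.} {\itshape
Let $\lambda(t)$ and $\mu(t)$ be $1$-periodic with $\bar\lambda>0$ and $\bar\mu>0$. A $1$-periodic family of probability vectors $\vpi(t)$ such that $\|\vp(t)-\vpi(t)\|\to0$ for every initial distribution exists if and only if the mean batch size is finite. In that case, for the initially empty system,
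\begin{equation}
\|\vp(t)-\vpi(t)\|\le2\bar\lambda\sum_{j\ge\lfloor t\rfloor}\EE B_{1+S(j)}, \label{per}
\end{equation}
where $S(j)$ is Poisson with mean $j\bar\mu$.}

\section{Numerical example}

In both examples the system starts empty, $\lambda(t)=1+\sin(2\pi t)$ and $\mu(t)=1+\cos(2\pi t)$, so $\bar\lambda=\bar\mu=1$. We look for a time $t^*$ from which on $\|\vp(t)-\vpi(t)\|<10^{-3}$.

\subsection{Example 1}

Let $b_k=2^{k-1}/3^k$, as in the first example of \cite{zrsk}. Then $B_k=(2/3)^{k-1}$, and $\EE B_{1+S(j)}=e^{-j/3}$ by (\ref{pgf}). From (\ref{per}),
$$
\|\vp(t)-\vpi(t)\|\le\frac{2e^{-\lfloor t\rfloor/3}}{1-e^{-1/3}}\le8e^{-\lfloor t\rfloor/3}.
$$
Thus $t^*=27$ is enough for the empty start. The value used in \cite{zrsk} is $80$.

\subsection{Example 2}

Let $B_k=6/(k(k+1)(k+2))$. The mean batch size is $3/2$, but the tail is heavier than geometric, so the Theorem of \cite{zrsk} does not apply. For $j\ge1$,
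$$
\EE B_{1+S(j)}=6e^{-j}\sum_{n\ge0}\frac{j^n}{(n+3)!}\le\frac{6}{j^3}.
$$
With $m=\lfloor t\rfloor\ge2$, bound (\ref{per}) gives
$$
\|\vp(t)-\vpi(t)\|\le\sum_{j\ge m}\frac{12}{j^3-j}=\frac{6}{m(m-1)},
$$
and $t^*=78$ is enough.

\section{Conclusion}

Under the queue skipping policy the initial state enters the path only through $X(0)-S(t)$. Each potential service completion therefore shifts the initial discrepancy down by one level and multiplies its weight by $\delta$, while arrivals can only erase it. This is why the bound of \cite{zrsk} is the generating function of a Poisson random variable, and why it involves neither the arrival intensity nor the batch sizes.

The batch sizes do matter for the existence of a periodic limiting distribution, which Corollary~3 settles for periodic intensities with positive averages. For non-periodic intensities satisfying (\ref{div}) the queue still forgets its initial state, but we have not characterized when the distributions $\vp(t)$ remain tight.

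\begin{thebibliography}{9}

\bibitem{chafai} Chafa\"i, D., Joulin, A. (2013). Intertwining and commutation relations for birth-death processes. Bernoulli, 19(5A), 1855--1879. arXiv:1011.2331.

\bibitem{helland} Helland, I. S., Nilsen, T. S. (1976). On a general random exchange model. Journal of Applied Probability, 13(4), 781--790.

\bibitem{lindvall} Lindvall, T. (1992). Lectures on the Coupling Method. Wiley.

\bibitem{loynes} Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. Proceedings of the Cambridge Philosophical Society, 58(3), 497--520.

\bibitem{marin} Marin, A., Rossi, S. (2020). A queueing model that works only on the biggest jobs. Lecture Notes in Computer Science, 12039, 118--132.

\bibitem{moyal} Moyal, P. (2006). Stationarity of pure delay systems and queues with impatient customers via stochastic recursions. arXiv:math/0603709.

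\bibitem{siegmund} Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Annals of Probability, 4(6), 914--924.

\bibitem{zrsk} Zeifman, A. I., Razumchik, R. V., Satin, Y. A., Kovalev, I. A. (2020). Ergodicity bounds for the Markovian queue with time-varying transition intensities, batch arrivals and one queue skipping policy. arXiv:2007.15833.

\bibitem{zerner} Zerner, M. P. W. (2016). Recurrence and transience of contractive autoregressive processes and related Markov chains. arXiv:1608.01394.

\end{thebibliography}

\end{document}
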